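\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\step}[2]{\par\smallskip\emph{Step #1: #2.}\ }

\title{Rigidity of Generic Finite and Manifold Targets\\ under Singular Score Errors}
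\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reverse diffusion whose score error is $o(1/t)$ at small noising times $t$ can
keep the support of the data and lose its weights. An error $\kappa/t$ can lose
the support too, however small $\kappa$ is. We prove that the learned score still
contains this information when the support is in general position and the error
bound holds uniformly on a large fixed ball. Let the support be a generic set of
$N\ge d+2$ points in $\R^d$, $d\ge2$, or a generic closed connected $k$-manifold
with $d\ge k^2+5k+1$. Among targets with at most $N$ atoms, respectively targets
whose support is a closed connected $k$-manifold, a score with error $\kappa/t$
and small $\kappa$ determines the support exactly and the probability of every set
up to a factor $e^{O(\kappa)}$. The order in $\kappa$ is optimal, and the measures
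need not have densities. With error $o(1/t)$ on every ball, the law is determined
exactly. For positive $C^1$ densities this uniqueness holds on generic manifolds of
every codimension at least two, and it fails on an open set of hypersurfaces. The
information is carried by thin layers around the medial axis, so the results do not
extend to errors measured only in mean square under the training law.
\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model produces samples by running a noising process backward with a
learned approximation of the score \cite{ho,song}. If the data lie on a finite set
or a low-dimensional manifold, the score has order $1/t$ away from the data as the
noising time $t$ tends to zero, and the error of a learned score may diverge too.
For empirical targets, Liao \cite{liao} proved that the reverse diffusion still
ends at a training point under errors $O(t^{-\gamma})$, $\gamma<1$. That paper also
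shows that the points may be selected with wrong probabilities, and that an error
$\kappa/t$ of arbitrarily small amplitude can move the endpoint off the training
set. For manifold targets, Li, Shen, Hsieh and He \cite{li} found a related
separation of rates: the distribution attached to a learned score has the right
support under uniform errors $o(1/t)$, whereas errors of order one can already
change its density. These theorems describe particular samplers. We ask whether the
lost information is absent from the learned score or is only left unused.

The usual small-noise expansion suggests that it is absent. If $x$ has a unique
nearest point $P(x)$ in the support, the score at $x$ is $(P(x)-x)/(2t)+o(1/t)$.
The leading term does not involve the weights, and a small smooth displacement of
the support changes it by a small multiple of $1/t$.

This expansion fails near the medial axis, the set of points with several nearest
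points. There the score jumps by an amount of order $1/t$ across a layer of width
of order $t$. A small multiple of $1/t$ cannot hide the jump, so it can move the
layer only by a small fraction of its width. The limiting position of the layer
gives the perpendicular bisector of two data points. Its offset from that position
gives the ratio of the masses near them. We show that these two pieces of
information determine a target whose support is in general position:
\begin{center}
\begin{tabular}{@{}p{0.17\linewidth}p{0.33\linewidth}p{0.42\linewidth}@{}}
Uniform error & Reverse diffusion \cite{liao} & Content of the learned score\\[3pt]
$o(1/t)$ & support kept; weights may change & law determined exactly\\[3pt]
$\kappa/t$, $\kappa$ small & support may be lost &
support determined exactly and law up to $e^{O(\kappa)}$, among targets of the same type
\end{tabular}
\end{center}

We now fix the model and state the main theorem. A \emph{target} is a compactly
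supported probability measure $u$ on $\R^d$. Its Ornstein--Uhlenbeck smoothing and
its score are
\begin{equation}\label{eq:model}
w_u(x,t)\triangleq\int\varphi_{h_t}(x-a_ty)\,u(\dd y),\qquad
s_u\triangleq\nabla_x\log w_u,
\end{equation}
where $a_t\triangleq e^{-t}$, $h_t\triangleq1-e^{-2t}$, and $\varphi_h$ is the
$N(0,hI_d)$ density. We compare two targets through
\begin{equation}\label{eq:distances}
\begin{aligned}
\kappa_L(u,u')&\triangleq\liminf_{t\downarrow0}\;
 t\sup_{|x|\le L}|s_u(x,t)-s_{u'}(x,t)|,\\
d_\infty(u,u')&\triangleq\inf\{\eta\ge0:\ e^{-\eta}u\le u'\le e^{\eta}u\}.
\end{aligned}
\end{equation}
The first quantity ignores every score difference of size $o(1/t)$. The second is
infinite when the supports differ, and
$\|u-u'\|_{\mathrm{TV}}\le\min\{1,d_\infty(u,u')\}$.

Throughout, a \emph{$k$-manifold} is a compact connected $C^\infty$ submanifold of
$\R^d$ without boundary, of dimension $k\ge1$. Its tangent and normal spaces at $y$
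are $T_y$ and $N_y$.

\begin{assumption}[General position]\label{ass}
The set $S\subset\R^d$ is of one of the following two types.
\begin{enumerate}[leftmargin=2.6em]
\item[(F)] $d\ge2$, and $S$ has $N\ge d+2$ points, with no $d+1$ on a hyperplane
and no $d+2$ on a sphere.
\item[(M)] $S$ is a $k$-manifold with the following properties.
\begin{enumerate}[leftmargin=3em]
\item[(M1)] For distinct $y,z\in S$, the restrictions to $S$ of affine functions
realize every pair of $2$-jets at $y$ and $z$. Equivalently, in local
parametrizations, the $k^2+3k+1$ vectors $y-z$, $\partial_iy$, $\partial_{ij}y$,
$\partial_iz$, $\partial_{ij}z$ ($i\le j$) are linearly independent.
\item[(M2)] For distinct $y,z,z'\in S$, the vectors $z-y$ and $z'-y$ are linearly
independent modulo $T_y$.
\item[(M3)] No nonempty open subset of $S$ lies in a sphere or a hyperplane.
\end{enumerate}
\end{enumerate}
A \emph{competitor} is a target whose support has at most $N$ points in case (F),
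and a target whose support is a $k$-manifold in case (M).
\end{assumption}

Condition (M) is generic when $d\ge k^2+5k+1$ (Proposition~\ref{prop:generic}).
The support of a competitor need not be in general position or obey any given
curvature bound.

\begin{theorem}[Rigidity, simplified form]\label{thm:intro}
Under Assumption~\ref{ass} there are $L,c>0$, depending only on $S$, such that every
target $u$ with support $S$ and every competitor $u'$ satisfy
\[
\|u-u'\|_{\mathrm{TV}}\le c^{-1}\kappa_L(u,u').
\]
If $\kappa_L(u,u')<c$, then $\supp u'=S$.
\end{theorem}

Earlier work on large score errors concerns mainly the support. Pidstrigach
\cite{pid} obtains it by a change of measure, Liao \cite{liao} by a Lyapunov
function, and Alieva, Iyer, Novikov and Ryzhik \cite{alieva} under a relative error
bound for manifold targets. Wan et al.\ \cite{wan} study the convergence of the
denoiser to the nearest-point projection, and Baptista et al.\ \cite{baptista} the
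role of Voronoi cells in memorization. Theorem~\ref{thm:intro} is consistent with
\cite[Theorem~4.1]{li}. It shows that, for generic supports and errors controlled
on a large enough ball, the separation found there comes from the way the score is
used.

Identification of a law from its scores has been studied in other regimes.
Giapitzakis, Moitra, Risteski and Rohatgi \cite{gmrr} treat small mean-square errors
under a Poincar\'e inequality. Dennehy et al.\ \cite{dennehy} study the recovery of
mixture weights despite the insensitivity of the score. Zhao and Ni \cite{zhao}
recover local weighted tangent geometry from the score at one noise level. Here the
error is as large, up to a constant, as the score itself, and only arbitrarily small
times are used.

Several ingredients are classical. That a small-noise limit with tied minima retains
the relative weights is Laplace's method \cite{hwang}, and the layers above are the
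viscous shocks of Hopf's solution of Burgers' equation \cite{hopf}. Recovering
finitely many points from their Voronoi diagram by reflections goes back at least to
Ash and Bolker \cite{ash}. We use the standard lifting to a paraboloid \cite{es}.
Our argument for manifold supports is in the spirit of the Lie--Wirtinger theory of
translation manifolds; see \cite{little}.

Relative to this literature, the paper makes two contributions.

First, it identifies what a score determines at the critical scale $1/t$.
Theorem~\ref{thm:main} shows that, under Assumption~\ref{ass}, $\kappa_L$ and
$d_\infty$ are comparable whenever one of them is small. No regularity of the
measures is assumed. For finite targets, Proposition~\ref{prop:extract} refines
rough locations of the points to accuracy $O(t)$, using $O(\log(1/t))$ evaluations
of a critically perturbed score at one time $t$.

Second, it finds the codimension at which uniqueness under subcritical errors
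begins. By Theorem~\ref{thm:sub}, positive $C^1$ densities are determined on generic
manifolds of codimension at least two, and codimension one cannot be included.

The proof starts from the fact that two denoisers at small uniform distance jump
across the same walls. After lifting the supports to a paraboloid, this means that
they have the same chord directions. A second-order calculation then shows that the
lifted supports are locally homothetic, and the paraboloid forces the homothety to
be the identity. To compare the measures, we keep one contact point of a bitangent
sphere fixed and let the other sweep out an open set. The position of the layer
weighs the moving point against the fixed one.

Section~\ref{sec:main} contains the full statements. Section~\ref{sec:critical}
proves the results at the critical scale, and Section~\ref{sec:sub} those for
subcritical errors. Section~\ref{sec:conclusion} discusses what remains open.
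Appendix~\ref{app} proves that condition (M) is generic.

\section{Main results}\label{sec:main}

\begin{theorem}[Two-sided estimate at the critical scale]\label{thm:main}
Under Assumption~\ref{ass} there are $L,c>0$, depending only on $S$, such that
\begin{equation}\label{eq:main}
c\,\min\{1,d_\infty(u,u')\}\ \le\ \kappa_L(u,u')\ \le\ \diam(S)\,d_\infty(u,u')
\end{equation}
for every target $u$ with support $S$ and every competitor $u'$.
\end{theorem}

Let $X$ be an abstract compact connected smooth manifold without boundary, of
dimension $k\ge1$. A property holds for a \emph{generic} embedding
$\iota:X\to\R^d$ if it holds on a countable intersection of open dense sets of
embeddings in the $C^\infty$ topology.

\begin{proposition}[Genericity]\label{prop:generic}
If $d\ge k^2+5k+1$, the image of a generic embedding satisfies \textup{(M)}.
\end{proposition}

\begin{example}[An explicit curve]
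Consider $y(a)=(\cos a,\sin a,\cos2a,\sin2a,\cos3a,2\sin3a)$ in $\R^6$. Affine
functions restrict to the trigonometric polynomials of degree at most three. A
nonzero one has at most six zeros, counted with multiplicity, so any Hermite data
with at most seven conditions can be interpolated. This gives (M1) and (M2). The
function $|y(a)|^2$ contains the frequency six, which gives (M3).
\end{example}

Below the critical scale, fewer hypotheses are needed.

\begin{theorem}[Uniqueness under subcritical errors]\label{thm:sub}
Let $u,u'$ be targets with $\kappa_L(u,u')=0$ for every $L$, and let $S=\supp u$.
Then $\supp u'=S$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item If $S$ is any finite set, or a $k$-manifold satisfying \textup{(M1)} and
\textup{(M2)}, then $u'=u$.
\item If $d\ge k+2$, $S$ is the image of a generic embedding of $X$, and $u'=Fu$
with a positive $F\in C^1(S)$, then $u'=u$.
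\item If $d=k+1$, the conclusion of \textup{(ii)} fails on a nonempty open set of
embeddings of the $k$-sphere.
\end{enumerate}
\end{theorem}

We say that a learned score $s_\theta$ \emph{fits $u$ with envelope $E$} if
$|s_\theta(x,t)-s_u(x,t)|\le E(t)$ for almost every $(x,t)\in\R^d\times(0,T]$. For
Markovian errors this is the envelope hypothesis of \cite{liao}. It is imposed there
along the perturbed trajectory, but at each time $0<t<T$ the law of that trajectory
is equivalent to Lebesgue measure; see the proof of \cite[Corollary~2.5]{liao}. The
localization condition of that paper is
\begin{equation}\label{eq:weighted}
t\int_t^T\frac{E(\sigma)}{\sigma}\dd\sigma\longrightarrow0\qquad(t\downarrow0).
\end{equation}

\begin{corollary}[What a learned score determines]\label{cor:learned}
Suppose that $s_\theta$ fits $u$ and $u'$ with envelopes $E$ and $E'$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
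\item If $E$ and $E'$ satisfy \eqref{eq:weighted}, then $u'=u$ in cases \textup{(i)}
and \textup{(ii)} of Theorem~\ref{thm:sub}.
\item Let $S=\supp u$ satisfy Assumption~\ref{ass}, and let $u'$ be a competitor. If
$E(t),E'(t)\le\kappa/t$ for all small $t$, with $\kappa<c/2$, then $\supp u'=S$ and
$d_\infty(u,u')\le2\kappa/c$.
\end{enumerate}
\end{corollary}
\begin{proof}
Exact scores are continuous, so $\sup_x|s_u-s_{u'}|\le E+E'$ for almost every $t$.
In (ii) this gives $\kappa_L\le2\kappa$. In (i), if some $\kappa_L$ were positive,
then $E+E'\ge b/t$ for some $b>0$ and almost all small $t$, contrary to
\eqref{eq:weighted}.
\end{proof}

In case (ii) one may therefore replace $s_\theta$ by the exact score of any
competitor that it fits with envelope $\kappa/t$. The exact reverse diffusion of
that competitor ends on $S$ and has total variation error $O(\kappa)$. The upper
bound in \eqref{eq:main} shows that this order cannot be improved. In contrast, the
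diffusion driven by $s_\theta$ itself can miss a finite $S$ with probability
arbitrarily close to one \cite[Proposition~2.11]{liao}.

For finite targets, the critical displacement can be removed by an explicit
procedure at a single time.

\begin{proposition}[Extraction of the training points]\label{prop:extract}
Let $S^\circ=\{y_1^\circ,\dots,y_N^\circ\}$ satisfy \textup{(F)}, and let $q>0$.
There are $\kappa_0,L>0$ depending only on $S^\circ$, constants $C,t_0>0$ depending
also on $q$, and a deterministic procedure with the following property. Let
$u=\sum_iq_i\delta_{y_i}$ with $|y_i-y_i^\circ|\le\kappa_0$ and $q_i\ge q$. Suppose
that, at one time $t\le t_0$,
\[
\sup_{|x|\le L}|s_\theta(x,t)-s_u(x,t)|\le\kappa_0/t.
\]
Given $S^\circ$ and $t$, the procedure evaluates $s_\theta(\cdot,t)$ at most
$C\log(1/t)$ times and returns every $y_i$ with error at most $Ct$.
\end{proposition}

\begin{example}[Why $d+2$ points are needed]
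Let $u=\sum_iq_i\delta_{y_i}$ be carried by a sphere, as happens for any affinely
independent set, and take its center as the origin. The denoiser defined in
\eqref{eq:denoiser} below is then $m(x/\eps)$, where $m(\zeta)$ is the mean under
the weights $\pi_i\propto q_ie^{\zeta\cdot y_i}$. Dilating $u$ by $e^\tau$ changes
it to $e^\tau m(e^\tau x/\eps)$. The vector
$\nabla m(\zeta)\zeta=\Cov_\pi(y_i,\log(\pi_i/q_i))$ is bounded uniformly in
$\zeta$. Hence the dilated target has a different support, while
$\kappa_L=O(|\tau|)$ for every $L$.
\end{example}

\begin{remark}[Where accuracy is required]\label{rem:scope}
The proofs use the score near the medial axis, where the training law
$w_u(\cdot,t)$ has exponentially small mass. A mean-square bound under that law
cannot replace our hypothesis: two weightings of one finite set have scores that
are exponentially close in mean square as $t\downarrow0$.

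A strong enough tail bound can replace it. Suppose that $u,u'$ are supported in
$\{|x|\le L\}$ and that, for $\rho=u,u'$ and all small $t$, the set
$\{|s_\theta-s_\rho|>\kappa/t\}$ has $w_\rho(\cdot,t)$-probability at most
$e^{-A/t}$, with $A>L^2$. On that ball $w_\rho\ge e^{-(L^2+o(1))/t}$, so both sets
meet the ball in exponentially small volume. Since $s_u-s_{u'}$ is
$O(t^{-2})$-Lipschitz, we again get $\kappa_L(u,u')\le2\kappa$.
\end{remark}

\section{Proofs at the critical scale}\label{sec:critical}

We first describe the denoiser near a point with exactly two nearest data points.
This description gives the finite case quickly. For manifolds we then construct
enough such points, recover the support, and compare the measures.

\subsection{Walls and posterior odds}

Put $\eps\triangleq e^{2t}-1$, and define the posterior and the denoiser by
\begin{equation}\label{eq:denoiser}
\pi^u_{x,\eps}(\dd v)\propto e^{-|v-x|^2/(2\eps)}u(\dd v),\qquad
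D_u(x,\eps)\triangleq\int v\,\pi^u_{x,\eps}(\dd v).
\end{equation}
Differentiating \eqref{eq:model} gives $D_u(x,\eps)=x+2\sinh(t)\,s_u(a_tx,t)$.
Consequently
\begin{equation}\label{eq:delta}
\delta\triangleq\liminf_{\eps\downarrow0}\sup_{|x|\le L}
|D_u(x,\eps)-D_{u'}(x,\eps)|\le2\kappa_L(u,u').
\end{equation}
We fix a sequence $\eps_n\downarrow0$ realizing this lower limit, and write
$S=\supp u$ and $S'=\supp u'$. The set of points of $S$ nearest to $x$ is
$\Pi_S(x)$.

\begin{lemma}[Concentration]\label{lem:conc}
If $x_j\to x$ and $\eps_j'\downarrow0$, every weak limit of $\pi^u_{x_j,\eps_j'}$
is carried by $\Pi_S(x)$.
\end{lemma}
\begin{proof}
Let $G$ be an open neighborhood of $\Pi_S(x)$. There are $\gamma>0$ and a ball $V$
centered in $\Pi_S(x)$ such that $|v-x_j|^2\ge|v'-x_j|^2+2\gamma$ for all
$v\in S\setminus G$, $v'\in V$ and large $j$. The posterior mass of $S\setminus G$
is then at most $e^{-\gamma/\eps_j'}/u(V)$, and $u(V)>0$.
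\end{proof}

Let $S$ be finite or a manifold. Distinct points $y_0,z_0\in S$ form a
\emph{regular pair with center $x_0$} if $\Pi_S(x_0)=\{y_0,z_0\}$ and, in the
manifold case, both are nondegenerate minima of $\frac12|\cdot-x_0|^2$ on $S$. The
implicit function theorem then gives disjoint open balls $V_1\ni y_0$, $V_2\ni z_0$
and a closed ball $O$ around $x_0$ such that, for $x\in O$:
\begin{itemize}[leftmargin=1.6em]
\item $\frac12|\cdot-x|^2$ has exactly one critical point $y(x)$ on $S\cap V_1$ and
exactly one, $z(x)$, on $S\cap V_2$;
\item these points depend smoothly on $x$, and they are minima on those sets with
quadratic growth, uniformly in $x$;
\item $\Pi_S(x)\subset\{y(x),z(x)\}$.
\end{itemize}
For finite $S$, simply $y(x)=y_0$ and $z(x)=z_0$. The function
\[
\Delta(x)\triangleq\tfrac12|y(x)-x|^2-\tfrac12|z(x)-x|^2
\]
has gradient $z(x)-y(x)$. Its zero set $\Sigma$ in the interior of $O$ is therefore
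a smooth hypersurface with normal $y(x)-z(x)$. We call it the \emph{wall}. Each
$x\in\Sigma$ is a center of the regular pair $(y(x),z(x))$.

Apply Lemma~\ref{lem:conc} to $u$ and to its normalized restrictions to $V_1$ and
$V_2$. By compactness of $O$, uniformly in $x\in O$,
\begin{equation}\label{eq:two-point}
D_u(x,\eps)=z(x)+p_u(x,\eps)\bigl(y(x)-z(x)\bigr)+o(1),\qquad
p_u\triangleq\frac{\pi^u_{x,\eps}(V_1)}{\pi^u_{x,\eps}(V_1\cup V_2)}.
\end{equation}
We lift points to a paraboloid by $\widehat y\triangleq(y,\frac12|y|^2)\in\R^{d+1}$.

\begin{lemma}[Walls and odds are preserved]\label{lem:wall}
Suppose that $O\subset\{|x|\le L\}$, that $|y(x)-z(x)|\ge\ell$ on $O$, and that
$\delta<\ell/4$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item For every $x\in\Sigma$ there are $y',z'\in S'$ and $\lambda>0$ with
\[
|y'-y(x)|\le\delta,\qquad|z'-z(x)|\le\delta,\qquad
\widehat y'-\widehat z'=\lambda\bigl(\widehat y(x)-\widehat z(x)\bigr).
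\]
\item If $S'=S$, then, uniformly over those $x\in O$ with $p_u(x,\eps_n)=\frac12$,
\[
\left|\log\frac{p_{u'}(x,\eps_n)}{1-p_{u'}(x,\eps_n)}\right|
\le\frac{6\delta}{\ell}+o(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\Phi(x)\triangleq\max_{v\in S'}(x\cdot v-\frac12|v|^2)$ is convex
and Lipschitz, and its set of maximizers is $\Pi_{S'}(x)$. Where $\Phi$ is
differentiable, hence almost everywhere, this set is one point. At such
$x\in O\setminus\{\Delta=0\}$ both denoisers converge to the respective nearest
points, so those points differ by at most $\delta$. Approaching a given
$x\in\Sigma$ from its two sides, we find $y',z'\in\Pi_{S'}(x)$ within $\delta$ of
$y=y(x)$ and $z=z(x)$.

Suppose that $\Phi|_\Sigma$ is differentiable at $x$. For each $v\in\Pi_{S'}(x)$,
the function $x'\mapsto\Phi(x')-x'\cdot v$ is minimal at $x$. So the component of
$v$ tangent to $\Sigma$ equals the gradient of $\Phi|_\Sigma$. It follows that
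$y'-z'=\lambda(y-z)$, and $|\lambda-1|\le2\delta/\ell<\frac12$. Each of the two
pairs is equidistant from $x$, whence
\[
\tfrac12(|y'|^2-|z'|^2)=x\cdot(y'-z')=\lambda\,x\cdot(y-z)
=\tfrac\lambda2(|y|^2-|z|^2).
\]
By Rademacher's theorem such $x$ are dense in $\Sigma$. Compactness of $S'$ extends
the conclusion to every $x\in\Sigma$.

(ii) Formula \eqref{eq:two-point} holds for both measures, so
$|p_{u'}-\frac12|\le\delta/\ell+o(1)$. The function $\log(p/(1-p))$ is
$6$-Lipschitz on $[\frac14,\frac34]$.
\end{proof}

\begin{lemma}[Homotheties of the paraboloid]\label{lem:homothety}
Let $A\subset\R^d$ lie in no sphere or hyperplane. If a map $y\mapsto y'$ on $A$
satisfies $\widehat y'=\lambda\widehat y+(b,b_0)$ with constants $\lambda\ne0$,
$b\in\R^d$ and $b_0\in\R$, then $y'=y$ on $A$.
\end{lemma}
\begin{proof}
Substituting $y'=\lambda y+b$ in the last coordinate gives
$(\lambda^2-\lambda)|y|^2+2\lambda b\cdot y+|b|^2-2b_0=0$ on $A$. All the
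coefficients must vanish, so $\lambda=1$ and $b=0$.
\end{proof}

\subsection{Finite targets}

Write $S=\{y_1,\dots,y_N\}$, $N\ge2$, and
$\Lambda\triangleq\min_{i\ne j}|y_i-y_j|$. Choose one ball $O$ for each regular
pair, and take $L$ so large that all of them lie in $\{|x|\le L\}$.

\begin{proposition}\label{prop:finite}
Let $\delta<\Lambda/4$. If $S$ satisfies \textup{(F)} and $u'$ is a competitor, then
$S'=S$. For any finite $S$, if $S'=S$, then $d_\infty(u,u')\le6N\delta/\Lambda$.
\end{proposition}
\begin{proof}
\step{1}{The support}
Under (F), the convex hull of $S$ is triangulated by the Delaunay simplices, whose
closed circumscribed balls contain no other point of $S$ \cite{es}. Every edge of
such a simplex is a regular pair. To see this, add to the squared distance from the
circumcenter a small affine function that vanishes at the two endpoints and is
positive at the other vertices. This only moves the center and adds a constant.

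By Lemma~\ref{lem:wall}(i), each $y_i$ has a point $y_i'\in S'$ within $\delta$.
These $N$ points are distinct, so they exhaust $S'$. The same lemma gives
\begin{equation}\label{eq:edges}
\widehat y_i'-\widehat y_j'=\lambda_{ij}(\widehat y_i-\widehat y_j),\quad
\lambda_{ij}>0,\qquad\text{for every Delaunay edge }\{i,j\}.
\end{equation}
Sum \eqref{eq:edges} around a triangular face. Two of its sides are linearly
independent, so its three coefficients agree. Thus each simplex has a single
coefficient. Any two simplices are joined by a chain in which consecutive ones share
a facet, and hence an edge because $d\ge2$. All $\lambda_{ij}$ are therefore equal,
and Lemma~\ref{lem:homothety} gives $y_i'=y_i$.

\step{2}{The weights}
For any partition of $S$ into two nonempty parts, a closest pair across the
partition is regular with center at its midpoint. Indeed, another point in the closed
ball with that diameter would be strictly closer to both endpoints. Hence the graph
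of regular pairs is connected.

For a regular pair $(y,z)$, we have
$p_u/(1-p_u)=e^{-\Delta(x)/\eps}u\{y\}/u\{z\}$. For small $\eps$ this equals one at
some $x\in O$. At that point the log-odds for $u'$ are $g(y)-g(z)$, where
$g\triangleq\log(\dd u'/\dd u)$. Lemma~\ref{lem:wall}(ii) gives
$|g(y)-g(z)|\le6\delta/\Lambda$. So $g$ has oscillation at most $6N\delta/\Lambda$.
Equal total masses force $\min g\le0\le\max g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
Let $\Lambda$ be the separation of $S^\circ$. For each Delaunay edge $\{i,j\}$ of
$S^\circ$, choose $d$ affinely independent points of its wall. Through each take a
short segment in $O$ parallel to $y_i^\circ-y_j^\circ$. If $\kappa_0$ is small, the
following hold for every allowed $u$. Each segment crosses the bisector of $y_i,y_j$
transversally, away from its endpoints. The $d$ crossings are uniformly affinely
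independent. Along the segments, the other points of $S$ are farther than the nearer
of $y_i,y_j$ by a fixed margin.

The odds between $y_i$ and $y_j$ are $(q_i/q_j)e^{-\Delta/\eps}$. Hence, for small
$t$ and at distance at least $C\eps$ from the crossing, $D_u$ is within $\Lambda/8$
of the nearest point. The learned denoiser $x+2\sinh(t)s_\theta(a_tx,t)$ is within
$3\kappa_0$ of $D_u$. If $\kappa_0\le\Lambda/16$, testing whether it is closer to
$y_i^\circ$ or to $y_j^\circ$ gives the correct side at all such points. Bisection
maintains two endpoints with different answers, so it locates each crossing to
$O(t)$ in $O(\log(1/t))$ evaluations. This determines the affine reflection $R_{ij}$
in the bisector up to $O(t)$.

The true points solve the linear system $y_j=R_{ij}y_i$, indexed by these edges. At
$S^\circ$ the system has full column rank. Otherwise it would have a second solution
arbitrarily close to $S^\circ$. That solution would have the same bisectors and so
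satisfy \eqref{eq:edges}, which Step~1 excludes. For small $\kappa_0$ the least
singular value is thus bounded below. Least squares with the estimated reflections
returns the points with error $O(t)$.
\end{proof}

\subsection{Bitangent spheres of a manifold}\label{sec:probes}

Let $S$ be a $k$-manifold and $y\in S$. For $v\in S\setminus\{y\}$ and $n\in N_y$
put
\[
\psi(v)\triangleq\frac{P_{N_y}(v-y)}{|v-y|^2},\qquad
G(n)\triangleq\sup_{v\ne y}n\cdot\psi(v),
\]
where $P_W$ denotes orthogonal projection onto $W$. Since $S$ is smooth and compact,
$\psi$ is bounded and $G$ is a finite convex function. If $G(n)>0$ and
$x=y+n/(2G(n))$, then
\begin{equation}\label{eq:sphere}
|v-x|^2-|y-x|^2=|v-y|^2\left(1-\frac{n\cdot\psi(v)}{G(n)}\right)\ge0.
\end{equation}

\begin{lemma}\label{lem:partner}
Under \textup{(M1)} and \textup{(M2)}, every $y\in S$ belongs to a regular pair.
\end{lemma}
\begin{proof}
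Consider the $n\in N_y$ for which $v\mapsto n\cdot(v-y)$ has negative definite
Hessian at $y$ and is positive somewhere on $S$. They form an open set, which is
nonempty by (M1). Choose such an $n$ at which $G$ is differentiable. Then $G(n)>0$
and $n\cdot\psi<0$ near $y$, so the supremum is attained. Every maximizer $z$
satisfies $\psi(z)=\nabla G(n)$, and $\psi$ is injective by (M2). Hence
\eqref{eq:sphere} vanishes only at $y$ and at one other point $z$.

By (M1), some affine function has nondegenerate local minima with value zero at both
$y$ and $z$. Adding a small positive multiple of it to \eqref{eq:sphere} makes both
minima nondegenerate and keeps the function positive elsewhere.
\end{proof}

Fix a regular pair $(y_0,z_0)$ with center $x_0$. Extend the Hessians of
$\frac12|\cdot-x_0|^2$ at these points to smooth fields $Q(y)$ and $Q^*(z)$ of
positive definite forms on nearby tangent spaces. By (M1), the linear map from
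affine functions to pairs of $2$-jets at $(y,z)$ is onto, so it has a right inverse
that is locally smooth in $(y,z)$. Correcting $\frac12|\cdot-x_0|^2$ by affine
functions, we obtain a smooth map $x(y,z,\tau)$ with $x(y_0,z_0,0)=x_0$ and functions
$H_{y,z,\tau}=\frac12|\cdot-x(y,z,\tau)|^2+\text{const}$ on $S$ whose value,
differential and Hessian are
\begin{equation}\label{eq:jets}
(\tau,\,0,\,Q(y))\ \text{ at }y,\qquad(0,\,0,\,Q^*(z))\ \text{ at }z.
\end{equation}
Choose open neighborhoods $U\ni y_0$, $U^*\ni z_0$ in $S$, with closures in $V_1$
and $V_2$, and $\tau_0>0$. Take them so small that $x=x(y,z,\tau)$ is defined and
lies in the interior of $O$ for $y\in\overline U$, $z\in\overline{U^*}$ and
$|\tau|\le\tau_0$. Then $y(x)=y$, $z(x)=z$ and $\Delta(x)=\tau$. In particular,
every pair in $U\times U^*$ is regular, with a center on $\Sigma$.

By Lemma~\ref{lem:partner}, finitely many such sets $U$, say $m$, cover $S$. Choose
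$L$ and $\ell>0$ so that each of the corresponding balls $O$ lies in $\{|x|\le L\}$
and satisfies $|y(x)-z(x)|\ge\ell$. The numbers $m,L,\ell$ depend only on $S$.

\subsection{Recovery of a manifold support}

\begin{proposition}\label{prop:support}
If $S$ satisfies \textup{(M)}, $S'$ is a $k$-manifold, and $\delta<\ell/4$, then
$S'=S$.
\end{proposition}
\begin{proof}
\step{1}{A smooth correspondence between chords}
Fix one of the products $U\times U^*$ and a nonempty open set $W\subset U$. Define the
chord direction
\[
\Gamma(y,z)\triangleq\frac{\widehat y-\widehat z}{|\widehat y-\widehat z|}
\quad\text{on }W\times U^*,
\]
and let $\Gamma'$ be given by the same formula on the pairs of distinct points of
$S'$. By (M1), $\Gamma$ is an immersion. By Lemma~\ref{lem:wall}(i), its image lies
in the image of $\Gamma'$.

The domain of $\Gamma'$ is a countable union of compact sets $Z$ of two kinds. On a
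set of the first kind $\dd\Gamma'$ has rank less than $2k$. A set of the second kind
lies in an open set on which $\Gamma'$ is an embedding. For the first kind,
$\Gamma'(Z)$ has zero $2k$-dimensional Hausdorff measure by the area formula, so the
closed set $\Gamma^{-1}(\Gamma'(Z))$ has empty interior. By Baire's theorem,
$\Gamma^{-1}(\Gamma'(Z))$ has interior points for some $Z$ of the second kind. Near
such a point $(\Gamma')^{-1}\circ\Gamma$ is a smooth immersion between manifolds of
dimension $2k$, hence a local diffeomorphism.

Invert it on a product of two coordinate balls $y'(\alpha)$, $z'(\beta)$ of $S'$. We
obtain a diffeomorphism $(\alpha,\beta)\mapsto(y,z)$ onto an open subset of
$W\times U^*$ and a smooth function $\lambda\ne0$ with
\begin{equation}\label{eq:chords}
\widehat y(\alpha,\beta)-\widehat z(\alpha,\beta)
=\lambda(\alpha,\beta)\bigl(\widehat y'(\alpha)-\widehat z'(\beta)\bigr).
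\end{equation}
After shrinking the balls, let $a$ and $b$ be local coordinates of $y$ and $z$ on
$S$.

\step{2}{Separation of variables}
Let $\mathcal E$ be the span of $\widehat y-\widehat z$ and all
$\partial_{a_p}\widehat y$, $\partial_{b_p}\widehat z$. It has dimension $2k+1$ by
(M1). Differentiating \eqref{eq:chords} once shows that $\mathcal E$ is contained in
the span of the $2k+1$ vectors
\begin{equation}\label{eq:basis}
\widehat y'-\widehat z',\qquad\partial_{\alpha_i}\widehat y',\qquad
\partial_{\beta_j}\widehat z'.
\end{equation}
These vectors therefore form a basis of $\mathcal E$. Now apply
$\partial_{\alpha_i}\partial_{\beta_j}$ to \eqref{eq:chords}. The right side becomes
\begin{equation}\label{eq:mixed}
(\partial_{\alpha_i}\partial_{\beta_j}\lambda)(\widehat y'-\widehat z')
+(\partial_{\beta_j}\lambda)\,\partial_{\alpha_i}\widehat y'
-(\partial_{\alpha_i}\lambda)\,\partial_{\beta_j}\widehat z',
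\end{equation}
which lies in $\mathcal E$. Modulo $\mathcal E$, the left side is
\[
\sum_{p,q}(\partial_{\alpha_i}a_p)(\partial_{\beta_j}a_q)\,
\partial_{a_pa_q}\widehat y
-\sum_{p,q}(\partial_{\alpha_i}b_p)(\partial_{\beta_j}b_q)\,
\partial_{b_pb_q}\widehat z.
\]
By (M1), the symmetric tensor product of $\partial_{\alpha_i}a$ and
$\partial_{\beta_j}a$ vanishes, and so does that of $\partial_{\alpha_i}b$ and
$\partial_{\beta_j}b$. A symmetric product vanishes only if one factor does. Since
$i,j$ are arbitrary, at each point either $\partial_\alpha a=0$ or
$\partial_\beta a=0$, and likewise for $b$.

The Jacobian of $(a,b)$ is invertible, so it is block diagonal or block
antidiagonal. These alternatives are closed and exclusive, so one of them holds on
the whole connected domain. In the second case interchange $(y',\alpha)$ with
$(z',\beta)$ and change the sign of $\lambda$. We may thus assume $y=y(\alpha)$ and
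$z=z(\beta)$.

\step{3}{The correspondence is the identity}
The mixed derivatives of the left side of \eqref{eq:chords} now vanish. So
\eqref{eq:mixed} is zero, and independence of \eqref{eq:basis} makes $\lambda$
constant. Fixing $\beta$ gives $\widehat y'=\lambda^{-1}\widehat y+\text{const}$ for
$y$ in an open subset of $W$. By (M3) and Lemma~\ref{lem:homothety}, $y'=y$ there.
Hence $W$ meets $S'$.

Since $W$ was arbitrary and $S'$ is closed, $S\subset S'$. Both are $k$-manifolds,
so $S$ is open and closed in the connected set $S'$. Therefore $S=S'$.
\end{proof}

\subsection{Recovery of the law and completion of the proof}

\begin{proposition}\label{prop:law}
If $S$ satisfies \textup{(M1)} and \textup{(M2)}, $S'=S$, and $\delta<\ell/4$, then
$d_\infty(u,u')\le12m\delta/\ell$.
\end{proposition}
\begin{proof}
Put $\eta\triangleq6\delta/\ell$ and fix one of the products $U\times U^*$. All
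limits are along $\eps=\eps_n$.

\step{1}{A reference point}
Cover $S$ by $O(2^{jk})$ sets of diameter less than $2^{-j}$. This shows that the set
of $z$ with $u(B(z,2^{-j}))<2^{-j(k+1/2)}$ has $u$-measure $O(2^{-j/2})$. By
Borel--Cantelli and $u(U^*)>0$, we can fix $z\in U^*$ such that
\begin{equation}\label{eq:anchor}
u(B(z,r))\ge r^{k+1}\qquad\text{for all small }r.
\end{equation}
For $\rho\in\{u,u'\}$ and $H=H_{y,z,\tau}$, define
\[
I_\rho(y,\tau)\triangleq\int_{V_1}e^{-(H-\tau)/\eps}\dd\rho,\qquad
J_\rho(y,\tau)\triangleq\int_{V_2}e^{-H/\eps}\dd\rho.
\]
At $x(y,z,\tau)$, the odds $p_\rho/(1-p_\rho)$ equal $e^{-\tau/\eps}I_\rho/J_\rho$.

By \eqref{eq:jets}, all these functions $H$ have the same $2$-jet at $z$. Their
third derivatives are uniformly bounded, and $H(v)\ge c_1|v-z|^2$ on $S\cap V_2$ for
some $c_1>0$. Split $J_\rho$ at $|v-z|=\eps^{3/8}$, and write
$J_\rho^0\triangleq J_\rho(y_0,0)$. Uniformly in $(y,\tau)$,
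\[
J_\rho(y,\tau)=\bigl(1+O(\eps^{1/8})\bigr)J_\rho^0+O\bigl(e^{-c_1\eps^{-1/4}}\bigr).
\]
By \eqref{eq:anchor}, $J_u^0$ is at least a constant times $\eps^{(k+1)/2}$. With
$r_n\triangleq J_{u'}^0/J_u^0$, we conclude that, uniformly in $(y,\tau)$,
\begin{equation}\label{eq:J}
J_{u'}/J_u=(1+o(1))\,r_n+o(1).
\end{equation}

\step{2}{Balancing the two contacts}
By Lemma~\ref{lem:conc}, $p_u\to1$ at $\tau=-\tau_0$ and $p_u\to0$ at $\tau=\tau_0$,
uniformly in $y\in\overline U$. For small $\eps$, let $\tau_\eps(y)$ be the smallest
$\tau\in[-\tau_0,\tau_0]$ with $p_u=\frac12$. This function of $y$ is lower
semicontinuous, hence measurable. Lemma~\ref{lem:wall}(ii) gives, at
$(y,\tau_\eps(y))$ and uniformly in $y$,
\begin{equation}\label{eq:I}
e^{-\eta-o(1)}\,\frac{J_{u'}}{J_u}\,I_u\ \le\ I_{u'}\ \le\
e^{\eta+o(1)}\,\frac{J_{u'}}{J_u}\,I_u .
\end{equation}

\step{3}{Averaging over the moving contact}
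Let $f\ge0$ be continuous with compact support in $U$, and put
$g_\eps(y)\triangleq(2\pi\eps)^{-k/2}\sqrt{\det Q(y)}$. For $v\in S\cap V_1$ we have,
uniformly in $y$ and $\tau$,
\[
H_{y,z,\tau}(v)-\tau=\tfrac12Q(y)\bigl[P_{T_y}(v-y)\bigr]+O(|v-y|^3),\qquad
H_{y,z,\tau}(v)-\tau\ge c_1|v-y|^2,
\]
after decreasing $c_1$ if necessary. The quadratic term does not depend on $\tau$.
Rescale $y$ by $\sqrt\eps$ around $v$ in a chart. Dominated convergence shows that
\[
\int_Uf(y)\,g_\eps(y)\,
e^{-(H_{y,z,\tau_\eps(y)}(v)-\tau_\eps(y))/\eps}\,\vol(\dd y)
\]
is uniformly bounded and tends to $f(v)$. No regularity of $\tau_\eps$ is needed for
this. Integrating in $v$ gives
\begin{equation}\label{eq:average}
\int_Uf(y)\,g_\eps(y)\,I_\rho(y,\tau_\eps(y))\,\vol(\dd y)
\longrightarrow\int f\dd\rho,\qquad\rho\in\{u,u'\}.
\end{equation}
Pass to a subsequence with $r_n\to r\in[0,\infty]$. Integrate \eqref{eq:I} against
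$fg_\eps$, and use \eqref{eq:J} and \eqref{eq:average}. Any $f\not\equiv0$ has
positive integral for both measures, so $0<r<\infty$. Letting $f$ vary gives
\[
e^{-\eta}r\,u\le u'\le e^{\eta}r\,u\qquad\text{on }U.
\]

\step{4}{Patching}
The measures are therefore equivalent, and $\log(\dd u'/\dd u)$ has essential
oscillation at most $2\eta$ on each of the $m$ sets $U$. Nonempty intersections of
these sets have positive mass, and $S$ is connected. The essential oscillation on $S$
is thus at most $2m\eta$. Equal total masses give $d_\infty(u,u')\le2m\eta$.
\end{proof}

\begin{remark}[An inversion formula]
Suppose that a learned denoiser is within $o(1)$ of $D_u$, uniformly on
$\{|x|\le L\}$. With $z$ as in \eqref{eq:anchor}, choose $\tau_\eps(y)$ measurably so
that the learned denoiser at $x(y,z,\tau_\eps(y))$ is uniformly within $o(1)$ of
$(y+z)/2$. Then $I_u=(1+o(1))e^{\tau_\eps/\eps}J_u^0$. By \eqref{eq:average},
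suitable constant multiples of
\[
e^{\tau_\eps(y)/\eps}\sqrt{\det Q(y)}\ \vol(\dd y)
\]
converge vaguely to $u$ on $U$. In this sense the offset of the layer, in units of
$\eps$, is the log-density up to a known curvature term and a constant.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:finite}, \ref{prop:support} and~\ref{prop:law} provide
$L,\delta_0,C$, depending only on $S$, such that $\delta<\delta_0$ implies
$d_\infty(u,u')\le C\delta$. By \eqref{eq:delta}, the lower bound holds with
$c=\frac12\min\{\delta_0,1/C\}$.

For the upper bound, let $\eta=d_\infty(u,u')<\infty$. The two posteriors have
density ratio in $[e^{-2\eta},e^{2\eta}]$, so their total variation distance is at
most $2\eta$. Their means differ by at most $2\eta\diam(S)$. Hence
$|s_u-s_{u'}|\le\eta\diam(S)/\sinh t$ for all $x$ and $t$.
\end{proof}

\section{Subcritical errors and the role of codimension}\label{sec:sub}

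\subsection{Proof of Theorem~\ref{thm:sub}(i): exact uniqueness}

Here $\delta=0$ for every $L$. By Lemma~\ref{lem:conc}, the nearest-point maps of $S$
and $S'$ agree almost everywhere. The locally Lipschitz functions $\dist(\cdot,S)^2$
and $\dist(\cdot,S')^2$ then have the same gradient almost everywhere, so they differ
by a constant. Both have minimum zero, hence $S'=S$. Part (i) is trivial if $S$ is
one point. Otherwise it follows from Proposition~\ref{prop:finite} or
Proposition~\ref{prop:law}.\qed

\subsection{Proof of Theorem~\ref{thm:sub}(ii): codimension at least two}

In low codimension the regular pairs need not fill an open subset of $S\times S$. We
use several pairs through one point instead.

\step{1}{Each regular pair constrains $\dd F$}
Let $(y,z)$ be regular with center $x$. On a short segment through $x$ normal to the
wall, $p_u$ tends to $1$ on one side of $x$ and to $0$ on the other. So there are
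$x_n\to x$ with $p_u(x_n,\eps_n)=\frac12$. By Lemma~\ref{lem:conc} and continuity of
$F$, the odds for $u'=Fu$ at $x_n$ tend to $F(y)/F(z)$. Lemma~\ref{lem:wall}(ii)
gives $F(y)=F(z)$.

This holds at every point of the wall. Let $Q_y,Q_z$ be the Hessians of
$\frac12|\cdot-x|^2$ at $y,z$, viewed as operators on the tangent spaces. The maps
$y(\cdot)$ and $z(\cdot)$ have differentials $Q_y^{-1}P_{T_y}$ and
$Q_z^{-1}P_{T_z}$. Differentiating $F(y(\cdot))=F(z(\cdot))$ along the wall yields
\begin{equation}\label{eq:pinned}
\dd F_y\bigl(Q_y^{-1}P_{T_y}n\bigr)=0\qquad
\text{for every }n\in N_z\cap(y-z)^\perp.
\end{equation}
Call $y$ \emph{pinned} if the vectors $Q_y^{-1}P_{T_y}n$, taken over all regular
pairs $(y,z)$, their centers, and these $n$, span $T_y$. At a pinned point
$\dd F=0$. If pinned points are dense, then $F$ is constant, because it is $C^1$ and
$S$ is connected, and so $u'=u$. It therefore suffices to show that, for each
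nonempty open $W\subset X$ in a countable base, the embeddings with a pinned point in
$\iota(W)$ form an open dense set.

For a regular pair with center $x$,
\begin{equation}\label{eq:transverse}
(x-y)\cdot(z-y)=(x-z)\cdot(y-z)=\tfrac12|y-z|^2>0.
\end{equation}
Thus $y-z$ lies in neither tangent space. It follows that $N_z\cap(y-z)^\perp$ has
dimension $d-k-1\ge1$, and that $P_{T_y}$ maps $(y-z)^\perp$ onto $T_y$. The same
holds with $y$ and $z$ exchanged.

\step{2}{Openness}
Let $y=\iota(p)$ be pinned by $k$ triples $(x_i,z_i,n_i)$. By \eqref{eq:transverse},
the normal ray from $y$ through $x_i$ crosses the wall transversally. For a nearby
embedding, a nearby normal ray from the image of $p$ crosses the nearby wall. The
resulting partners, Hessians and spaces $N_z\cap(y-z)^\perp$ are close to the old
ones. Hence the image of $p$ remains pinned.

\step{3}{Producing a regular pair}
Take $y\in\iota(W)$. A compact manifold without boundary cannot lie in $y+T_y$, so
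$G(n)>0$ for some $n\in N_y$. Let $x$ and the nonnegative function
$h=|\iota-x|^2-|y-x|^2$ be given by \eqref{eq:sphere}. Any small smooth perturbation
of $h$ is realized by a small radial rescaling of $\iota$ about $x$.

If $h$ has a second zero $z$, add a small nonnegative function whose only zeros are
nondegenerate minima at $y$ and $z$. Otherwise the supremum $G(n)$ is approached as
$v\to y$, and the Hessian of $h$ at $y$ is degenerate. Take coordinates $(a_1,a')$
centered at $y$ with $\partial_{a_1}$ in its kernel, and add a small cut-off multiple
of $a_1^4+|a'|^2$. The Hessian now has corank one, and $h$ has at least quartic
growth. By the Morse lemma with parameters and a change of the first coordinate, we
may assume $h=a_1^4+|a'|^2$ near $y$. Subtract a cut-off version of $2\tau a_1^2$.
For small $\tau>0$, the result has exactly two global minima $(\pm\sqrt\tau,0)$, both
nondegenerate. In either case, an arbitrarily small perturbation has a regular pair
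$(y,z)$ with $y\in\iota(W)$.

\step{4}{Making $y$ pinned}
We use the following move for a regular pair with center $x$. Let
$0\ne n\in N_z\cap(y-z)^\perp$, and let $n'\perp y-z$ be close to $n$. By
\eqref{eq:transverse}, $n$ is not parallel to $z-x$. So there is a small
skew-symmetric matrix $A$ with $A(z-x)=0$ such that $e^A$ maps the plane spanned by
$z-x,n$ to the plane spanned by $z-x,n'$. Replace $\iota$ by
$x+e^{\chi A}(\iota-x)$, where $\chi$ is a cutoff with small support that equals one
near $z$. This leaves $z$ and the function $|\iota-x|$ unchanged, so the pair stays
regular. The new normal space at $z$ contains $n'$.

First apply the move at $y$ in place of $z$, to obtain $n\in N_y\cap(y-z)^\perp$
with $P_{T_z}n\ne0$. The wall meets $y+N_y$ transversally by \eqref{eq:transverse},
and $n$ is tangent to the intersection. Along a curve in this intersection with
initial velocity $n$, the point $y(\cdot)$ is constant and $z(\cdot)$ has nonzero
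derivative. So $y$ has regular partners $z_1,\dots,z_k$ that are distinct, with
centers $x_1,\dots,x_k$.

Now apply the move at each $z_i$, using disjoint small neighborhoods that avoid $y$.
For $j\ne i$, the point $z_i$ lies strictly outside the sphere of the $j$th pair, so
small moves keep all $k$ pairs regular. They do not change the Hessians at $y$. Since
$P_{T_y}$ maps $(y-z_i)^\perp$ onto $T_y$, each of the $k$ vectors in
\eqref{eq:pinned} can be moved independently over an open subset of $T_y$. Choose
them to form a basis. Then $y$ is pinned, which proves density.\qed

\subsection{Proof of Theorem~\ref{thm:sub}(iii): hypersurfaces}

An ellipsoid with a unique shortest axis has positive curvature, and the ends of that
axis form a regular pair. Both properties persist under small perturbations. Let $S$
be such a perturbed convex hypersurface.

For $y\in S$, the set $\{x:y\in\Pi_S(x)\}$ is an interval of the normal line that
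contains the outward ray. Except at its inner endpoint, $y$ is the only nearest point.
Thus each $y$ belongs to $\Pi_S(x)$ for at most one $x$ with $|\Pi_S(x)|>1$.

The wall $\Sigma$ of the regular pair has dimension $k$. By the consequences of
\eqref{eq:transverse} that concern $P_{T_y}$ and $P_{T_z}$, and after shrinking $O$,
the maps $y(\cdot)$ and $z(\cdot)$ are diffeomorphisms from $\Sigma$ onto disjoint
open subsets of $S$. Take a nonzero smooth $\chi\ge0$ with compact support in
$\Sigma$. Set $F(y(x))=F(z(x))=1+\chi(x)$, and $F=1$ elsewhere. Then $F$ is smooth,
positive and nonconstant, but it is constant on every set $\Pi_S(x)$.

Let $u$ have support $S$, and let $u'$ be the probability measure proportional to
$Fu$. With $\pi=\pi^u_{x,\eps}$,
\[
D_{u'}(x,\eps)-D_u(x,\eps)=\frac{\Cov_\pi(F(v),v)}{\int F\dd\pi}.
\]
By Lemma~\ref{lem:conc}, this tends to zero uniformly on compact sets. Hence
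$\kappa_L(u,u')=0$ for every $L$, although $u'\ne u$.\qed

\section{Conclusion and discussion}\label{sec:conclusion}

For finite sets and low-dimensional manifolds in general position, the part of the
score of order $1/t$, measured in the uniform norm, determines the target. Among
competitors of the same type, it fixes the support exactly even under a small
critical error, and it fixes the law up to a factor whose logarithm is proportional
to the amplitude of that error. For such supports, the loss of weights and the
critical displacement found in \cite{liao} are therefore caused by the sampler. The
theorem also shows that a uniform bound $o(1/t)$ is a much stronger hypothesis than
its rate suggests: a score that satisfies it already contains the whole law.

The constants depend on the support, and we give no bounds that are uniform in its
size or dimension. The manifold results are statements about the limit
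$t\downarrow0$ and come with no running-time guarantee. Remark~\ref{rem:scope}
explains why a mean-square training loss does not supply our hypothesis. It remains
open whether Theorem~\ref{thm:main} holds for generic manifolds with
$k+2\le d\le k^2+5k$, and whether a local stochastic dynamics can use the medial
layers to correct the weights during sampling.

\appendix
\section{Genericity of the manifold conditions}\label{app}

We use the multijet transversality theorem \cite[Chapter~II, Theorem~4.13]{gg}. For
any submanifold of the space of $r$-jets at $s$ distinct points of $X$, the multijet
map of a generic smooth map $X\to\R^d$ is transverse to it. In particular, it avoids
any given submanifold of codimension greater than $sk$. Embeddings form an open set
of smooth maps.

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Among $j$-tuples of vectors in $\R^d$, $j\le d$, those of a fixed rank less than $j$
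form a submanifold of codimension at least $d-j+1$. The vectors in (M1) are part of a
coordinate system on the space of $2$-jets at two points, and their rank does not
depend on the charts. Failure of (M1) is thus described by finitely many submanifolds
of codimension at least $d-k^2-3k>2k$. Similarly, (M2) concerns $k+2$ vectors in the
space of $1$-jets at three points, and it fails in codimension at least $d-k-1>3k$.
Both conditions therefore hold generically.

For (M3), fix $d+2$ distinct points in each member of a countable base of $X$. If
their images lie on a sphere or a hyperplane, the determinant with rows
$(1,y,|y|^2)$ vanishes. This determinant is a nonzero polynomial in the images, which
can be perturbed independently. Its nonvanishing is thus an open dense condition.
Intersecting over the base gives (M3).
\end{proof}

\begin{thebibliography}{99}
\bibitem{alieva} A.~Alieva, G.~Iyer, A.~Novikov and L.~Ryzhik, Support recovery of
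diffusion models under the manifold hypothesis, arXiv:2611.18738, 2026.
\bibitem{ash} P.~F. Ash and E.~D. Bolker, Recognizing Dirichlet tessellations,
\emph{Geom. Dedicata} 19 (1985), 175--206.
\bibitem{baptista} R.~Baptista, A.~Dasgupta, N.~B. Kovachki, A.~Oberai and A.~M.
Stuart, Memorization and regularization in generative diffusion models,
arXiv:2501.15785, 2025.
\bibitem{dennehy} A.~Dennehy, R.~Muthukumar, R.~Willett and N.~Chandramoorthy,
Diffusion models recover accurate mixture weights despite score function
insensitivity, arXiv:2607.15485, 2026.
\bibitem{es} H.~Edelsbrunner and R.~Seidel, Voronoi diagrams and arrangements,
\emph{Discrete Comput. Geom.} 1 (1986), 25--44.
\bibitem{gmrr} G.~Giapitzakis, A.~Moitra, A.~Risteski and D.~Rohatgi, Error
accumulation in reverse diffusion with an imperfect score: beyond path-space
analyses, arXiv:2611.23617, 2026.
\bibitem{gg} M.~Golubitsky and V.~Guillemin, \emph{Stable Mappings and Their
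Singularities}, Springer, 1973.
\bibitem{ho} J.~Ho, A.~Jain and P.~Abbeel, Denoising diffusion probabilistic models,
\emph{NeurIPS}, 2020.
\bibitem{hopf} E.~Hopf, The partial differential equation $u_t+uu_x=\mu u_{xx}$,
\emph{Comm. Pure Appl. Math.} 3 (1950), 201--230.
\bibitem{hwang} C.-R. Hwang, Laplace's method revisited: weak convergence of
probability measures, \emph{Ann. Probab.} 8 (1980), 1177--1182.
\bibitem{li} X.~Li, Z.~Shen, Y.-P. Hsieh and N.~He, When scores learn geometry: rate
separations under the manifold hypothesis, arXiv:2509.24912, 2025.
\bibitem{liao} Z.~Liao, Terminal localization of empirical reverse diffusions under
singular score errors, arXiv:2610.40374, 2026.
\bibitem{little} J.~B. Little, Translation manifolds and the converse of Abel's
theorem, \emph{Compositio Math.} 49 (1983), 147--171.
\bibitem{pid} J.~Pidstrigach, Score-based generative models detect manifolds,
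\emph{NeurIPS}, 2022.
\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and
B.~Poole, Score-based generative modeling through stochastic differential equations,
\emph{ICLR}, 2021.
\bibitem{wan} Z.~Wan, Q.~Wang, G.~Mishne and Y.~Wang, Elucidating flow matching ODE
dynamics via data geometry and denoisers, \emph{ICML}, 2025.
\bibitem{zhao} Z.~Zhao and Q.~Ni, Recovering weighted tangent geometry from a
single-scale score field, arXiv:2608.22334, 2026.
\end{thebibliography}

\end{document}
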